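# Beyond Binary First Stages: A Dichotomy for Bi-Parameterized Two-Stage Stochastic Min-Max Mixed Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bi-parameterized two-stage stochastic program (BTSP), the first-stage decision enters both the costs and the right-hand side of the recourse problem. Kang and Bansal solve the min-max version exactly when the variables that enter the recourse are binary, and approximately otherwise. For every fixed rational recourse matrix, with finitely many scenarios, we determine whether an exact mixed-integer quadratic reformulation exists without the binary restriction. The answer is a sign condition on simplex tableaux that can be tested in polynomial time. If the condition holds, every instance with a bounded first stage has such a reformulation of polynomial size. If it fails, every real algebraic number occurs as an optimal value, so some instances have no rational reformulation of any size. Comparing the optimal value with a threshold is then $\exists\mathbb R$-complete for bounded first stages and undecidable for unbounded mixed-integer ones. It is NP-hard already with one continuous first-stage variable and two scenarios. The condition fails for every matrix with complete continuous recourse and a nonzero integer column.

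**Key words:** Stochastic integer programs, Bi-parameterized recourse, Interdiction, Test sets, Existential theory of the reals

## 1 Introduction

In many two-stage models, a decision made before uncertainty is resolved changes both what can be done afterwards and what it costs. An interdictor, for instance, may lengthen the arcs of a network and also reduce the resources of its user. Kang and Bansal (2025) model such situations as *bi-parameterized two-stage stochastic programs* (BTSPs). We study their min-max problem,

$$v^*=\inf_{x\in X}F(x),\qquad F(x):=f(x)+\sum_{\omega\in\Omega}p(\omega)Q(x,\omega),\tag{1}$$

where

$$Q(x,\omega):=\max\big\{(q(\omega)+G(\omega)^\top x)^\top y:\ Wy=r(\omega)-T(\omega)x,\ y\in\mathcal Y\big\}.\tag{2}$$

Here $f$ is affine, and $X\subseteq\mathbb R^{n_1}$ consists of the points of a polyhedron that satisfy given integrality restrictions. We write $y=(k,u)\in\mathcal Y:=\mathbb Z_+^{d}\times\mathbb R_+^{n_2-d}$. The *recourse matrix* is split accordingly as $W=[K\ \ C]$, and this split is regarded as part of $W$.

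When the components of $x$ that affect (2) are binary, the Lagrangian-integrated $L$-shaped ($L^2$) method of Kang and Bansal solves (1) with finitely many cuts in a mixed-integer linear master problem. For continuous components they propose a regularized variant. Its master problem has a quadratic objective, and it returns only an approximate solution.

We ask whether this loss of exactness can be avoided. There is some reason for hope. If the maximization in (2) is replaced by a minimization, the extensive form is a *mixed-integer quadratic program* (MIQP): it minimizes one quadratic function, possibly nonconvex, under linear and integrality constraints. By linear programming duality, the min-max problem with continuous recourse is an MIQP as well. A single integer recourse variable can destroy this property.

**Example 1.** We take the costs from Example 1 of Kang and Bansal (2025) and add an integer variable. Let $X=[0,1]$ and $f=0$, and consider one scenario with

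$$Q(x)=\max\{-(1+x)u_1-(1+3x)u_2:\ k+u_1-u_2=x,\ k\in\mathbb Z_+,\ u\in\mathbb R^2_+\}.$$

Then $Q(x)=-\min\{(1+x)x,\ (1+3x)(1-x)\}$. The minimum of $Q$ is attained where the two terms are equal, so

$$x^*=\frac{1+\sqrt{17}}8,\qquad v^*=-\frac{13+5\sqrt{17}}{32}.$$

A finite optimal value of an MIQP with rational data is rational. Hence no such master problem can close the optimality gap. ■

The closest complexity results that we know of are due to Poss et al. (2026), who classify robust problems with decision-dependent uncertainty sets. For static problems, they prove $\exists\mathbb R$-completeness and undecidability when the decision changes the *constraint matrix* of the inner problem. Here $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the existential theory of the reals. Their inner variables are either all continuous or all integer. Their results place the continuous-recourse case of (1) in NP, and the bounded pure-integer case in $\Sigma_2^p$. We show that mixing the two types of variables gives $\exists\mathbb R$-hardness, even though the recourse matrix is constant.

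For a pure-integer follower whose objective does not depend on a continuous leader, Köppe et al. (2010) prove that the optimal value is rational. They also give a polynomial algorithm when the follower has fixed dimension. Sugishita and Carvalho (2025) prove NP-hardness of bilevel linear programming with one leader variable, using followers of growing size.

Two phenomena behind our results are known. Optimality regions of multiparametric mixed-integer programs can have curved boundaries (see, e.g., Oberdieck et al., 2014). Also, the finite test sets of Graver (1975) need not exist for mixed-integer programs (see Cook et al., 1986; Hemmecke, 2003). We are not aware of an earlier classification of the recourse matrices for which these obstructions arise in (1).

### 1.1 One-Sided and Two-Sided Recourse Matrices

A *basis* $B$ is the index set of a maximal linearly independent set of columns of $C$. Every $v\in\operatorname{span}(C)$ has a unique expansion $v=\sum_{i\in B}\ell_{B,i}(v)C_i$. The numbers $\ell_{B,i}(C_j)$ form row $i$ of the simplex tableau of $C$. Let

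$$\mathcal V:=\operatorname{span}(K)\cap\operatorname{span}(C).$$

**Definition 1.** The matrix $W$ is *two-sided* if, for some basis $B$ and some $i\in B$, the functional $\ell_{B,i}$ is negative on a column of $C$ and does not vanish identically on $\mathcal V$. Otherwise $W$ is *one-sided*.

The following cases illustrate the definition.

- **Continuous recourse.** Here $\mathcal V=\{0\}$, so $W$ is one-sided.

- **Pure-integer recourse, possibly with slack variables.** The columns of $C$ are independent, so the only tableau is an identity matrix and $W$ is one-sided.

- **Complete continuous recourse.** Suppose that the columns of $C$ positively span the whole space and that $K\ne0$. Every tableau row then has a negative entry, and $\mathcal V\neq\{0\}$. Thus $W$ is two-sided. The matrix $[1\mid 1\ \ {-1}]$ of Example 1 is the smallest such case.

- **Intermediate cases.** Let $C$ have columns $(1,0)$, $(0,1)$ and $(1,1)$. The single integer column $(1,1)$ gives a one-sided matrix. The integer column $(0,-1)$ gives a two-sided one. The latter models a demand that is met by outsourcing or by production, with capacity bought in whole units.

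### 1.2 Contributions and Organization of this Paper

We prove that Definition 1 marks the limit of exact MIQP reformulations of the min-max BTSP with a fixed recourse matrix.

In Section 2, we give a polynomial-size reformulation for every one-sided matrix when $X$ is bounded. In Section 3, we prove lower bounds for *every* two-sided matrix. These rule out exact finite versions of the $L^2$ method that use rational MIQP master problems for continuous first-stage variables. The two sections together yield the dichotomy, Theorem 3, which also characterizes the matrices that have a finite test set for basic solutions. In Section 4, we recognize one-sided matrices in polynomial time by showing that they have a series-parallel structure. Section 5 concludes, and Appendix A contains the proofs.

We work under the following assumption.

**Assumption 1.** All data are rational, $\Omega$ is finite and listed explicitly, and $X\neq\emptyset$. Problem (2) has an optimal solution for every $x\in X$ and $\omega\in\Omega$.

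An instance is *bounded* if $X$ is bounded. The *threshold problem* asks whether $v^*<\tau$ for a given rational $\tau$. Complexity statements concern instances that satisfy Assumption 1. Except in Section 4 and where stated otherwise, $W$ is fixed and is not part of the input.

**Notation:** We write $\langle t\rangle:=t-\lfloor t\rfloor$ and $t^+:=\max\{t,0\}$. All MIQPs have rational data.

## 2 An Exact Reformulation for One-Sided Matrices

We describe optimality in the recourse problem by linear inequalities in the costs and the solution. The inner maximization can then be replaced by constraints.

### 2.1 A Finite Test Set

For real vectors $c$ and $b$, consider

$$\max\{c^\top y:\ Wy=b,\ y\in\mathcal Y\}.\tag{3}$$

A feasible solution $y=(k,u)$ is *basic* if $u$ is supported on a basis. A *circuit* of a matrix is a nonzero kernel vector of minimal support, scaled to have coprime integer entries. Let $\Delta$ be $n_2$ times the largest absolute entry of a circuit of $W$, with $\Delta=0$ if there is no circuit. Put

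$$\mathcal D:=\{\delta\in\mathbb Z^d:\ \|\delta\|_\infty\le\Delta,\ K\delta\in\mathcal V\}.$$

For a basis $B$ and $\delta\in\mathcal D$, the *neighbor* $y^{B,\delta}$ of $y$ has integer part $k+\delta$. Its continuous part is supported on $B$ and has entries $\ell_{B,i}(Cu-K\delta)$. Thus $y^{B,\delta}$ is affine in $y$, and $Wy^{B,\delta}=Wy$. The next lemma is the proximity argument of Cook et al. (1986), in the form that we need.

**Lemma 1.** *Let $W$ be arbitrary.*

*(i) If a feasible $y$ is not optimal in (3), then a better feasible $y'$ satisfies $\|y'-y\|_\infty\le\Delta$.*

*(ii) If (3) has an optimal solution, then it has one within $\ell_\infty$-distance $\Delta$ of a vertex of its continuous relaxation.*

*(iii) If (3) has an optimal solution, then a feasible $y$ is optimal if and only if $c^\top y^{B,\delta}\le c^\top y$ for every neighbor with $y^{B,\delta}\ge0$.*

The comparisons in (iii) are bilinear in $(c,y)$. They become linear if the steps away from $y$ can be taken from a fixed finite set.

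Let $g\in\mathbb Z^d\times\mathbb Q^{n_2-d}$ satisfy $Wg=0$. If the integer part of $g$ is nonzero, we call $g$ *applicable* at $y$ when $y+g\ge0$. If the integer part is zero, we require only that $y+\varepsilon g\ge0$ for some $\varepsilon>0$. A set of such vectors is a *test set for basic solutions* if, for all $c$ and $b$, every nonoptimal basic solution of (3) has an applicable vector $g$ in the set with $c^\top g>0$.

**Proposition 1.** *Every one-sided matrix has a finite test set for basic solutions.*

The reason is that a basis that is feasible for one choice of $k$ remains feasible for every other feasible choice. An improving integer step therefore never forces a change of basis.

### 2.2 A Mixed-Integer Quadratic Formulation

Stating that a step is not applicable requires strict inequalities, and the infimum in (1) need not be attained. The next lemma handles this. Its proof combines a closure argument like that of Köppe et al. (2010) with size bounds of the kind used by Vavasis (1990).

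**Lemma 2.** *Let $Z$ be the set of mixed-integer solutions of a rational system of weak and strict linear inequalities, and let $\varphi$ be a rational quadratic function. An MIQP with optimal value $\inf_Z\varphi$ can be constructed in polynomial time. This value is rational when finite, and deciding whether it is smaller than a given rational number is in NP.*

**Theorem 1.** *Suppose that the fixed matrix $W$ has a finite test set for basic solutions, as it does if it is one-sided. Then every bounded instance of (1) can be transformed in polynomial time into an MIQP with optimal value $v^*$. The threshold problem is in NP, whether or not $X$ is bounded.*

**Remark 1.** For fixed $n_1$ and $|\Omega|$, the proof reduces (1) to a constant number of MIQPs of fixed dimension. See Del Pia (2026) for recent polynomial-time results on MIQPs. ■

No condition on $W$ is needed if each scenario uses only one of the two parameterizations.

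**Proposition 2.** *For every fixed $W$, the conclusions of Theorem 1 hold for the instances in which each scenario has $G(\omega)=0$ or $T(\omega)=0$.*

## 3 Lower Bounds for Two-Sided Matrices

### 3.1 A Rounding Problem Inside Every Two-Sided Matrix

For $\rho\in\mathbb R$ and $a,b\ge0$, define

$$\Psi(\rho;a,b):=\min\{a\langle\rho\rangle,\ b(1-\langle\rho\rangle)\}.$$

This is the least cost of rounding $\rho$ to an integer, at unit cost $a$ downward and $b$ upward. Example 1 has $Q(x)=-\Psi(x;1+x,1+3x)$. Every two-sided matrix can reproduce such functions exactly.

**Lemma 3.** *Let $W$ be two-sided. Let $\rho,a,b$ be rational affine functions and $R$ an integer such that $|\rho|\le R$ and $a,b\ge0$ on $X$. One can construct in polynomial time a scenario with recourse matrix $W$ whose optimal value is attained and equals $-\Psi(\rho(x);a(x),b(x))$ for every $x\in X$.*

Three such scenarios give an exact penalty for a product. For $0\le t\le1$ and $0\le z\le s$, we have

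$$|st-z|=s-2\Psi(t;\,s-z,\,z)-2\Psi\Big(\frac{1-t}2;\,s-z,\,s-z\Big)-2\Psi\Big(\frac t2;\,z,\,z\Big).\tag{4}$$

As a result, problem (1) can minimize the maximum of any number of quadratic functions.

**Lemma 4.** *Let $W$ be two-sided, and let $X_0\subseteq\mathbb R^n_+$ be a nonempty rational mixed-integer polyhedral set. Let $P_1,\dots,P_m$ be rational polynomials of degree at most two, in which every quadratic monomial contains a variable that is at most $1$ on $X_0$. One can construct in polynomial time an instance of (1) with recourse matrix $W$ and the following properties.*

*(i) The first-stage variables are $x\in X_0$ and continuous variables $(z,\theta)$. The instance is bounded if $X_0$ is bounded.*

*(ii) Every feasible point satisfies $F(x,z,\theta)\ge\max_lP_l(x)$. For every $x\in X_0$, equality holds for some feasible $(z,\theta)$.*

### 3.2 Limits of Exact Solution Methods

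**Theorem 2.** *Let $W$ be any fixed two-sided matrix.*

*(i) Every real algebraic number is the optimal value of a bounded instance with continuous first-stage variables.*

*(ii) The threshold problem for bounded instances is $\exists\mathbb R$-complete. It remains so when all first-stage variables are continuous.*

*(iii) The threshold problem is NP-hard for bounded instances with one integer first-stage variable and one scenario. The same holds with one continuous first-stage variable and two scenarios.*

*(iv) The threshold problem is undecidable when $X$ may be an unbounded mixed-integer set.*

Part (ii) uses the universality theorem of Mnëv (1988), and part (iii) uses the quadratic congruence problem of Manders and Adleman (1978). Part (iv) follows Jeroslow (1973) in reducing from Hilbert's tenth problem. Combining Theorem 2 with Section 2 gives the dichotomy.

**Theorem 3.** *For every fixed rational recourse matrix $W$, the following are equivalent.*

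*(a) $W$ is one-sided.*

*(b) $W$ has a finite test set for basic solutions.*

*(c) Every bounded instance can be transformed in polynomial time into an MIQP with the same optimal value.*

*(d) Every bounded instance has a rational optimal value.*

Thus, if MIQP reformulations exist for all bounded instances with a given matrix, then they can be found in polynomial time. In the remaining case, we obtain two unconditional limits on extensions of the $L^2$ method.

**Corollary 1.** *Let $W$ be two-sided.*

*(i) Some bounded instance with continuous first-stage variables has an optimal value that is not the optimal value of any MIQP, nor the least of finitely many such values.*

*(ii) For every $n$, there is a bounded instance of size polynomial in $n$, with continuous first-stage variables and $v^*<0$, in which every feasible point of negative objective value has a coordinate in $(0,2^{-2^n})$.*

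Part (i) applies to the master problem of the regularized $L^2$ method with rational cuts and parameters, under $\ell_1$ or Tikhonov regularization. It continues to apply after finitely many rational branchings and rational piecewise-linear cuts, such as the ReLU cuts of Deng and Xie (2024). Part (ii) concerns the binary expansion of continuous variables (Zou et al., 2019). Such an expansion can need $2^n$ digits merely to preserve the sign of $v^*$.

**Remark 2.** Kang and Bansal assume that the recourse feasible sets are nonempty and compact. This is possible only if $W$ has no nonzero nonnegative kernel vector, and compactness is then automatic. For every such two-sided matrix, all our bounded instances satisfy their assumption. An example is the matrix of the system $k+u_1-u_2=b_1$, $\ k+u_1+u_2+u_3=b_2$. ■

**Remark 3.** With a pure binary first stage, the threshold problem is in $\Sigma_2^p$ even when the recourse matrices are part of the input. Indeed, one guesses $x$ and verifies that a mixed-integer linear system is infeasible. By Theorem 2(ii), the continuous case for a two-sided matrix has no polynomial-time many-one reduction to the binary case unless $\exists\mathbb R\subseteq\Sigma_2^p$. ■

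## 4 A Recognition Algorithm for One-Sided Matrices

Definition 1 ranges over all bases of $C$, of which there may be exponentially many. We now show that it can be tested efficiently. We use standard matroid terminology (Oxley, 2011).

Fix a nonzero $v\in\mathcal V$. Let $U$ be the row space of $[v\ \ C]$, with the coordinate of $v$ indexed by $0$, and let $M$ be the matroid of the columns. A *cocircuit vector* is a nonzero element of $U$ with minimal support. Up to scaling, the cocircuit vectors $z$ with $z_0\ne0$ are the tableau rows that do not vanish on $v$. We therefore need to test the following property:

$$\text{no cocircuit vector $z$ with $z_0\ne0$ has entries of both signs outside coordinate $0$.}\tag{5}$$

A *parallel pair* is a two-element circuit of $M$, and a *series pair* is a two-element cocircuit. *Deleting* $j$ projects out coordinate $j$ of $U$. *Contracting* $j$ first imposes $z_j=0$ and then projects out that coordinate.

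**Algorithm 1** (Test of property (5)).

1. Restrict $M$ to the connected component containing $0$. If it has at most two elements, accept.
2. If $\{0,j\}$ is a series pair, contract $j$ and return to Step 1.
3. If $i,j\neq0$ form a parallel pair, so that $z_j=\lambda z_i$ on $U$, reject when $\lambda<0$. When $\lambda>0$, delete $j$ and return to Step 1.
4. If $i,j\ne0$ form a series pair with cocircuit vector $w$, reject when $w_iw_j>0$. When $w_iw_j<0$, contract $j$ and return to Step 1.
5. Reject.

**Theorem 4.** *Let $W$ be part of the input. It is one-sided if and only if Algorithm 1 accepts every vector of a linear basis of $\mathcal V$, and this can be decided in polynomial time. If $W$ is one-sided, then for every nonzero $v\in\mathcal V$, the component of $v$ in the matroid of $[v\ \ C]$ is series-parallel.*

The idea behind this theorem is Duffin's (1965) characterization of series-parallel networks by consistent directions of flow.

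## 5 Conclusion

For a fixed recourse matrix and a bounded first stage, the binary restriction in the min-max BTSP can be removed while keeping an exact MIQP formulation precisely when the matrix is one-sided. Every other matrix produces irrational optimal values and an $\exists\mathbb R$-complete threshold problem. This requires three features at once: the min-max structure, both parameterizations in the same scenario, and interacting integer and continuous recourse variables.

Our lower bounds concern exact solutions and very high accuracy. In particular, Theorem 2(iii) uses large numbers, and it does not exclude algorithms whose running time is polynomial in the inverse of the tolerance and the magnitude of the data. The reformulation of Theorem 1 is polynomial for fixed $W$, and we make no claim about its growth with the size of $W$.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

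We use the standard conformal decomposition. Every kernel vector of $W$ is a sum $\sum_j\lambda_jg_j$ of at most $n_2$ terms, where $\lambda_j>0$ and each circuit $g_j$ agrees in sign with the vector on the support of $g_j$. Consequently, if $y\ge0$ and $y+\sum_j\lambda_jg_j\ge0$, then $y+\sum_j\mu_jg_j\ge0$ whenever $0\le\mu_j\le\lambda_j$.

(i) Let $y^*$ be better than $y$, and decompose $y^*-y=\sum_j\lambda_jg_j$. Put $g_0=\sum_j\langle\lambda_j\rangle g_j$. Since $y^*-y=g_0+\sum_j\lfloor\lambda_j\rfloor g_j$, the first $d$ entries of $g_0$ are integers. Hence $y+g_0$ is feasible, and so is $y+g_j$ whenever $\lambda_j\ge1$. One of these steps improves the objective, and each has norm at most $\Delta$.

(ii) The relaxation has a finite optimal value, since otherwise an integral ray would improve every feasible solution. Let $\bar y$ be an optimal vertex of the relaxation and $y^*$ an optimal solution of (3). Decompose $y^*-\bar y=\sum_j\lambda_jg_j$. Optimality of $\bar y$ gives $c^\top g_j\le0$ for all $j$. Thus

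$$y^*-\sum_j\lfloor\lambda_j\rfloor g_j=\bar y+\sum_j\langle\lambda_j\rangle g_j$$

is feasible, optimal, and within distance $\Delta$ of $\bar y$.

(iii) Nonnegative neighbors are feasible, so the condition is necessary. If $y$ is not optimal, take $y'=(k+\delta,u')$ from (i). Then $K\delta=C(u-u')$, so $\delta\in\mathcal D$. The linear program obtained by fixing the integer part at $k+\delta$ is feasible and bounded. An optimal basic solution of it gives a nonnegative neighbor that is better than $y$. ∎

We record one consequence. In a bounded instance, the polyhedron defining $X$ is bounded, since otherwise it would have an integral recession direction. By (ii), we can compute in polynomial time a number $H$ such that every problem (2) has an optimal basic solution with entries at most $H$. In particular, $v^*$ is finite.

### A.2 Proof of Proposition 1

For a basis $B$ and a nonzero $\delta\in\mathcal D$, let $g^{B,\delta}$ have integer part $\delta$, entries $-\ell_{B,i}(K\delta)$ for $i\in B$, and zeros elsewhere. Let $\mathcal T$ consist of these vectors and the circuits of $C$, padded with zeros. The set $\mathcal T$ is finite.

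Let $y=(k,u)$ be a nonoptimal basic solution. If $u$ is not optimal for the linear program with $k$ fixed, conformal decomposition gives an applicable improving circuit of $C$.

Otherwise $u$ is an optimal vertex of that linear program. There is then a dual feasible basis $B$ containing its support. To obtain one, start the simplex method with Bland's rule at $u$; all its pivots are degenerate.

By Lemma 1(i), there is a better feasible solution $y'=(k+\delta,u')$ with $\delta\in\mathcal D$. Here $\delta\ne0$, since $u$ is optimal for $k$. For $i\in B$, the corresponding entry of $y+g^{B,\delta}$ is

$$u_i-\ell_{B,i}(K\delta)=\ell_{B,i}(Cu')=\sum_j\ell_{B,i}(C_j)\,u'_j .$$

If $\ell_{B,i}$ vanishes on $\mathcal V$, the left-hand side equals $u_i\ge0$. If it does not, one-sidedness makes every term on the right nonnegative. Hence $g^{B,\delta}$ is applicable.

The basis $B$ is now primal and dual feasible for the linear program with integer part $k+\delta$. Therefore $c^\top(y+g^{B,\delta})\ge c^\top y'>c^\top y$. ∎

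### A.3 Proof of Lemma 2

After scaling, assume that all data are integers. Write the system as $Aw\le b$, $A'w<b'$, and let $I$ index the integer coordinates.

Fix $w_I$. The corresponding fiber of $Z$ is nonempty if and only if the linear program

$$\max\{\varepsilon:\ \varepsilon\le1,\ Aw\le b,\ A'w+\varepsilon\mathbf 1\le b'\}$$

has a positive value. By Cramer's rule, a positive value is at least $1/D_0$, where $D_0$ is Hadamard's bound on the subdeterminants of the constraint matrix, rounded up. This bound does not depend on $w_I$.

The closure of a nonempty fiber is obtained by making the strict inequalities weak. Hence $\inf_Z\varphi$ is the optimal value of the MIQP

$$\inf\{\varphi(w):\ Aw\le b,\ A'w\le b',\ \ A\bar w\le b,\ A'\bar w\le b'-D_0^{-1}\mathbf 1,\ \ w_I=\bar w_I\text{ integral}\}.$$

Now consider any MIQP with integer data, and fix its integer coordinates. If the remaining quadratic program is feasible and bounded below, it has a minimizer (Frank and Wolfe, 1956). This minimizer solves a linear system which states that the active constraints hold with equality and that the gradient is a linear combination of their rows.

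The objective has the same value at all solutions of that system, because they are stationary points of a quadratic function on one affine subspace. The right-hand side of the system is integral, and its matrix is formed from the Hessian and the constraint rows. By Cramer's rule, the value is a fraction with denominator at most $D_1$. Here $D_1$ is computable in polynomial time and does not depend on the integer coordinates.

Fractions with denominator at most $D_1$ form a closed discrete set, so a finite optimal value is rational. Moreover, if $\tau$ has denominator $D_2$, the optimal value is below $\tau$ if and only if some feasible point has objective value at most $\tau-1/(D_1D_2)$. Del Pia et al. (2017) prove that feasibility of a rational mixed-integer system of linear inequalities and one quadratic inequality is in NP. ∎

### A.4 Proof of Theorem 1

Let $\mathcal T$ be a finite test set. A feasible $y=(k,u)$ is basic and optimal for $c$ if and only if $u$ vanishes outside some basis and every $g\in\mathcal T$ satisfies one of the following:

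- $c^\top g\le0$;
- $g$ has a nonzero integer part, and $y_j+g_j<0$ for some $j$;
- $g$ has zero integer part, and $y_j=0$ for some $j$ with $g_j<0$.

In disjunctive normal form, this condition becomes a list $S_1,\dots,S_N$ of systems of weak and strict linear inequalities in $(c,y)$. The list depends only on $W$.

Put $c(x,\omega)=q(\omega)+G(\omega)^\top x$. Let $Z$ be the set of tuples $(x,(y_\omega)_{\omega\in\Omega})$ such that $x\in X$, each $y_\omega$ is feasible in (2), and each pair $(c(x,\omega),y_\omega)$ satisfies one of the $N$ systems. By Assumption 1, every $x\in X$ extends to a point of $Z$. On $Z$, the quadratic function

$$\varphi=f(x)+\sum_{\omega}p(\omega)\,c(x,\omega)^\top y_\omega$$

equals $F(x)$. Thus $v^*=\inf_Z\varphi$.

For membership in NP, guess one system for each scenario and apply Lemma 2.

If the instance is bounded, add the bounds $y_\omega\le H\mathbf 1$ from Section A.1. These do not change $\inf_Z\varphi$. All variables are now bounded, so each scenario's disjunction can be written with $N$ binary variables and big-$M$ constants of polynomial encoding length. Lemma 2 turns the resulting single system into an MIQP. ∎

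### A.5 Proof of Proposition 2

The preceding proof needs only a constant number of linear systems in $(x,y_\omega)$ for each scenario, computable in polynomial time. Each system must imply that a feasible $y_\omega$ is optimal. For every $x\in X$, one of the systems must have a feasible solution, which in a bounded instance must be of magnitude at most $H$.

If $G(\omega)=0$, the cost vector is constant. Lemma 1(iii) then expresses optimality as a Boolean combination of a constant number of linear inequalities in $y_\omega$.

If $T(\omega)=0$, the feasible set is constant. List the basic feasible solutions whose integer part is within distance $\Delta$ of that of a vertex of the relaxation. This list $y^1,\dots,y^N$ has length bounded in terms of $W$. By Lemma 1(ii), it contains an optimal solution for every $x\in X$. Let the $j$th system state that $y_\omega=y^j$ and $c(x,\omega)^\top(y^j-y^l)\ge0$ for all $l$. ∎

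### A.6 Proof of Lemma 3

Take $B$ and $i$ from Definition 1, and a column $C_j$ with $\ell_{B,i}(C_j)<0$. The rational subspace

$$\Lambda=\{\delta\in\mathbb R^d:K\delta\in\operatorname{span}(C)\}$$

satisfies $K\Lambda=\mathcal V$ and is spanned by its nonzero vectors of minimal support. Hence one such vector $\delta$ has $\ell_{B,i}(K\delta)\neq0$. Scale it so that its entries are coprime integers and this value is positive, and let $J$ be its support. By minimality, every integer vector of $\Lambda$ supported on $J$ is an integer multiple of $\delta$.

Set $\ell=\ell_{B,i}/\ell_{B,i}(K\delta)$, $\alpha_l=\ell(C_l)$ and $B'=B\setminus\{i\}$. Then $\ell(K\delta)=1$ and $\alpha_i>0>\alpha_j$, and the columns in $B'$ form a basis of $\ker\ell$. The vectors $K\delta-C_i/\alpha_i$ and $K\delta-C_j/\alpha_j$ lie in $\ker\ell$. Choose an integer $M\ge(R+1)\|\delta\|_\infty$ that also bounds the absolute values of their coordinates in this basis.

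Let $k^0$ equal $M$ on $J$ and $0$ elsewhere. The right-hand side of the scenario is

$$Kk^0+M\sum_{l\in B'}C_l+\rho(x)K\delta .$$

The scenario maximizes the negative of a total cost, with the following unit costs:

- $a\alpha_l^++b(-\alpha_l)^+$ for the continuous variable $u_l$;
- $0$ for the integer variables in $J$;
- $a+b$ for the other integer variables.

The right-hand side and the costs are affine in $x$, and the costs are nonnegative on $X$. Fix $x\in X$. We show that the least total cost is $\Psi=\Psi(\rho;a,b)$.

*Lower bound.* Let $(k,u)$ be feasible. If $k$ has a positive entry outside $J$, the cost is at least $a+b\ge\Psi$. Otherwise $k-k^0$ is an integer vector of $\Lambda$ supported on $J$. So $k=k^0+t\delta$ for some $t\in\mathbb Z$, and

$$Cu=M\sum_{l\in B'}C_l+(\rho-t)K\delta.\tag{6}$$

Applying $\ell$ gives $\sum_l\alpha_lu_l=\rho-t$. The cost is therefore at least $a(\rho-t)^++b(t-\rho)^+\ge\Psi$.

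*Upper bound.* Let $(t,e)$ be either $(\lfloor\rho\rfloor,i)$ or $(\lfloor\rho\rfloor+1,j)$. Put $k=k^0+t\delta\ge0$ and $u_e=(\rho-t)/\alpha_e\ge0$. To satisfy (6), it remains to represent

$$M\sum_{l\in B'}C_l+(\rho-t)\big(K\delta-C_e/\alpha_e\big).$$

Since $|\rho-t|\le1$, this vector is a nonnegative combination of the columns in $B'$, all of which have zero cost. The two resulting solutions cost $a\langle\rho\rangle$ and $b(1-\langle\rho\rangle)$. ∎

### A.7 Proof of Lemma 4

We first verify (4). Put $a=s-z$ and $b=z$. For $t\in[0,1]$, we have $\Psi(t;a,b)=\min\{at,b(1-t)\}$ and $at-b(1-t)=st-z$. Hence

$$2\Psi(t;a,b)=at+b(1-t)-|st-z|.$$

The other two subtracted terms in (4) equal $a(1-t)$ and $bt$. The three terms therefore sum to $s-|st-z|$, which proves (4).

Write each quadratic monomial as $s_et_e$, where $s_e$ and $t_e$ are coordinates of $x$ and $t_e\le1$ on $X_0$. Introduce a variable $z_e$ with $0\le z_e\le s_e$. Let $\tilde P_l(x,z)$ be the affine function obtained from $P_l$ by replacing each $s_et_e$ with $z_e$. Introduce $\theta$ with $\theta\ge\tilde P_l(x,z)$ for all $l$. If $X_0$ is bounded, also bound $\theta$ above by an upper bound for all the $\tilde P_l$.

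Let $\Gamma$ be the largest absolute coefficient of a quadratic monomial, and set

$$F(x,z,\theta)=\theta+\Gamma\sum_e|s_et_e-z_e|.$$

By (4) and Lemma 3, this function has the form (1), with three scenarios for each monomial. We take equal probabilities and absorb the weights into the costs, which is possible because $\Psi$ is positively homogeneous in $(a,b)$.

For every $l$, we have $P_l(x)\le\tilde P_l(x,z)+\Gamma\sum_e|s_et_e-z_e|\le F(x,z,\theta)$. The choice $z_e=s_et_e$ and $\theta=\max_lP_l(x)$ is feasible and gives $F=\max_lP_l(x)$. ∎

### A.8 Proof of Theorem 2

**Part (i).** Write the given number as $\xi_0+t^*$, with $\xi_0$ rational and $t^*\in(0,1)$. Choose a rational polynomial $P(t)=\sum_{j=0}^na_jt^j$ that has $t^*$ as a simple root, padding with zero coefficients so that $n\ge2$. After rational scaling, $P'\ge1$ on a rational interval $[t_0,t_1]\subseteq[0,1]$ containing $t^*$. On this interval, $\max\{t,t-P(t)\}\ge t^*$, with equality at $t^*$.

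Let $X_0=[t_0,t_1]\times[0,1]^{n-1}$ and $\varepsilon(x)=\max_{1\le j<n}|x_{j+1}-x_1x_j|$. By induction, $|x_j-x_1^j|\le(j-1)\varepsilon(x)$. The function

$$\xi_0+\max\Big\{x_1,\ x_1-a_0-\sum_{j=1}^na_jx_j\Big\}+n\Big(\sum_{j=1}^n|a_j|\Big)\varepsilon(x)$$

is therefore at least $\xi_0+t^*$, with equality at $x_j=(t^*)^j$. It is a maximum of finitely many rational quadratic functions, so Lemma 4 applies.

**Part (ii).** The following problem is $\exists\mathbb R$-complete (Mnëv, 1988; Shor, 1991): given a nonzero orientation for every triple of $n$ labels, decide whether $n$ points in the plane realize these orientations. Each orientation is a strict quadratic inequality $P_l(x)<0$ in the coordinates. Any realization can be scaled and translated into the unit square. Lemma 4 with $X_0=[0,1]^{2n}$ therefore gives an instance with $v^*<0$ exactly when a realization exists.

For membership, note that $v^*<\tau$ if and only if there are $x\in X$ and optimal solutions $y_\omega\le H\mathbf 1$ with

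$$f(x)+\sum_\omega p(\omega)\,c(x,\omega)^\top y_\omega<\tau.$$

Each integer coordinate is bounded, so it can be encoded by polynomially many real variables $\beta$ with $\beta^2=\beta$. By Lemma 1(iii), optimality of $y_\omega$ is a Boolean combination of a constant number of polynomial inequalities. We obtain an existential sentence over the reals of polynomial length.

**Part (iii).** Given positive integers $\nu,\mu,N$, it is NP-complete to decide whether some $z\in\{1,\dots,N\}$ satisfies $z^2\equiv\nu\pmod\mu$ (Manders and Adleman, 1978). Put

$$R=\max\{\nu,\mu,N\}+1,\qquad h=100\mu R^3,\qquad D=10^4h^2R^2.$$

On the interval $\mathcal I=[D,\ D(N+1)-1]$, define the following affine functions of $x$:

$$t=\frac xD-\frac12,\qquad s=1+\frac th,\qquad \eta=ht+\nu s,\qquad e=\frac{2\eta}{\mu D}.$$

They satisfy $0<t<R$, $\ 1\le s\le1.01$, $\ 0\le\eta\le2hR$ and $0\le e<1$. By Lemma 3,

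$$F_0(x)=\mu D\Big(\frac s2-\Psi\Big(\frac xD;\ s-e,\ s+e\Big)\Big)$$

is the objective of an instance with one scenario. We claim that the minimum of $F_0$ over $\mathcal I\cap\mathbb Z$ is below $0.1$ if the congruence is solvable, and above $0.9$ otherwise.

Write an integer $x\in\mathcal I$ uniquely as $x=Dz+D/2+w$, with integers $1\le z\le N$ and $-D/2\le w<D/2$. Put $\xi=w/D$. Then $t=z+\xi$ and $\langle x/D\rangle=\frac12+\xi$. The two terms in the definition of $\Psi$ are $\frac s2-e\xi\pm(s\xi-\frac e2)$. Hence

$$F_0(x)=2\eta\xi+|\mu sw-\eta|.\tag{7}$$

If $|w|>10hR$, then (7) and $|\xi|\le\frac12$ give $F_0(x)\ge10hR-2\eta\ge6hR>1$.

Suppose that $|w|\le10hR$. Then $|\xi|\le1/(1000hR)$, so $|2\eta\xi|\le0.004$. The definition of $s$ gives $\eta/s=\nu+ht-t^2/s$. Therefore $\mu w-\eta/s=m+\epsilon$, where

$$m=\mu w-hz+z^2-\nu\in\mathbb Z,\qquad \epsilon=-h\xi+(t^2-z^2)+\Big(\frac{t^2}s-t^2\Big).$$

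The three terms of $\epsilon$ are bounded in absolute value by $0.001$, by $2R|\xi|\le0.002$, and by $R^3/h\le0.01$. Thus $|\epsilon|\le0.013$. By (7), $F_0(x)=2\eta\xi+s|m+\epsilon|$. This is below $0.1$ if $m=0$ and above $0.9$ if $m\ne0$.

Since $\mu$ divides $h$, the equation $m=0$ implies $z^2\equiv\nu\pmod\mu$. Conversely, suppose that $z$ solves the congruence. Then $w=(hz-z^2+\nu)/\mu$ is an integer with $|w|\le3hR<D/2$, and it gives $m=0$. This proves the claim, and the threshold $\tau=\frac12$ gives the first assertion.

For a continuous variable, let $X=\mathcal I$. The function $F_0$ is continuous and piecewise smooth on $\mathcal I$. Both $s$ and $e$ have slopes in $[0,1/D]$, and $0\le s\pm e\le3$. Hence

$$|F_0'|\le\mu D\Big(\frac1{2D}+\frac2D+\frac3D\Big)\le6\mu .$$

Since $\operatorname{dist}(x,\mathbb Z)=\frac12-\Psi(x+\frac12;1,1)$, the function $F_0(x)+6\mu\operatorname{dist}(x,\mathbb Z)$ is the objective of an instance with two scenarios. Rounding $x$ to a nearest integer does not increase this objective. Its minimum over $\mathcal I$ therefore equals the minimum of $F_0$ over $\mathcal I\cap\mathbb Z$.

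**Part (iv).** Solvability of a polynomial equation with integer coefficients in positive integers is undecidable (Matiyasevich, 1970). After introducing variables for products, such an equation becomes a system of linear equations and equations $x_c=x_ax_b$ in positive integers.

Replace each linear equation $\lambda(x)=0$, which has integer coefficients, by $-1<\lambda(x)<1$. For each product equation, introduce continuous variables $t',t''\in[0,1]$ and require

$$2x_bt'<1<2x_bt'',\qquad 2(x_c-1)t''<x_a<2(x_c+1)t'.$$

If $x_c=x_ax_b$, these inequalities hold with $t'$ slightly below and $t''$ slightly above $1/(2x_b)$. Conversely, multiplying the second chain by $x_b$ and using the first gives $x_c-1<x_ax_b<x_c+1$. Hence $x_c=x_ax_b$.

We have obtained a system of strict inequalities $P_l<0$ in which every quadratic monomial contains a variable in $[0,1]$. Let $X_0$ impose only the ranges and integrality of the variables. Lemma 4 gives an instance with $v^*<0$ exactly when the original equation is solvable. ∎

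### A.9 Proofs of Theorem 3 and Corollary 1

Proposition 1 gives (a)⇒(b), and Theorem 1 gives (b)⇒(c). Since $v^*$ is finite in a bounded instance, Lemma 2 gives (c)⇒(d). Theorem 2(i) gives (d)⇒(a). This proves Theorem 3.

For Corollary 1(i), take an instance with $v^*=\sqrt2$ and apply Lemma 2.

For Corollary 1(ii), apply Lemma 4 on $[0,1]^{n+1}$ to the polynomials

$$x_0-\tfrac12,\qquad x_j-x_{j-1}^2\quad(1\le j\le n),\qquad -x_n .$$

They are all negative when $x_0=\frac14$ and $x_j=x_{j-1}^2/2$, so $v^*<0$. Whenever $F<0$, they are all negative, and then $0<x_n<2^{-2^n}$. ∎

### A.10 Proof of Theorem 4

*Reduction to (5).* The columns on which a cocircuit vector $z$ vanishes span a hyperplane of $\operatorname{span}(C)$. If $z_0\ne0$, all these columns belong to $C$. Choose a basis of the hyperplane among them, and add a column $C_i$ to obtain a basis $B$. Then $z$ is a multiple of the row given by $\ell_{B,i}$. Conversely, every such row is a cocircuit vector.

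Since $\ell_{B,i}(C_i)=1$, the row has both signs on $C$ exactly when it has a negative entry there. Thus $W$ is one-sided if and only if (5) holds for every nonzero $v\in\mathcal V$. It suffices to test a linear basis of $\mathcal V$, because a functional that is nonzero on $\mathcal V$ is nonzero on one of its vectors.

*Excluded minors.* Every cocircuit vector of a minor is the restriction of a cocircuit vector of $M$. Hence (5) passes to minors that retain the element $0$. We show that (5) fails for every real representation of $U_{2,4}$ and of $M(K_4)$.

For $U_{2,4}$, the set $\{z\in U:z_0=1\}$ is a line. On it, the other three coordinates have the form $\alpha_l(t-t_l)$, where $\alpha_l\ne0$ and $t_1<t_2<t_3$. The points $t=t_l$ are cocircuit vectors. Property (5) at $t_1$ and $t_3$ forces all the $\alpha_l$ to have the same sign. At $t_2$, it forces $\alpha_1\alpha_3<0$, a contradiction.

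For $M(K_4)$, label the vertices so that element $0$ is the edge $12$. Let $z^1,\dots,z^4$ be the cocircuit vectors with entry $1$ on that edge and with respective supports

$$\{12,13,14\},\qquad\{12,14,23,34\},\qquad\{12,13,24,34\},\qquad\{12,23,24\}.$$

A vector of $U$ that vanishes on two edges of a triangle vanishes on the third. So $z^2-z^1$ and $z^4-z^3$ vanish on the triangle $124$, and $z^3-z^1$ vanishes on the triangle $123$. In particular,

$$z^2_{14}=z^1_{14},\qquad z^3_{13}=z^1_{13},\qquad z^4_{24}=z^3_{24}.$$

Under (5), all nonzero entries of the four vectors outside the edge $12$ therefore share one sign. The entries of $z^2-z^1$ on the edges $13$ and $34$ then have opposite signs, whereas those of $z^4-z^3$ have the same sign. But both vectors vanish on the triangle $124$, which is a hyperplane of the matroid, so they are proportional. This is a contradiction.

We now use two results from matroid theory; see also Oxley (2011).

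- If a connected matroid has a $U_{2,4}$ or $M(K_4)$ minor, then each of its elements belongs to a minor of one of these two types (Bixby, 1974; Seymour, 1977).
- A connected matroid with neither minor is series-parallel. In particular, it has a series or parallel pair if it has at least two elements (Duffin, 1965; Brylawski, 1971).

It follows that, under (5), the component containing $0$ is series-parallel. This proves the last assertion of the theorem.

*Correctness of Step 5.* We claim that a connected series-parallel matroid with at least three elements has a series or parallel pair avoiding $0$. With three elements, the matroid is $U_{1,3}$ or $U_{2,3}$, and the claim is clear.

With more elements, take any series or parallel pair. If it avoids $0$, we are done. Otherwise, by duality, assume that it is a parallel pair $\{0,j\}$. Deleting $j$ leaves a connected series-parallel matroid, which has a pair avoiding $0$ by induction. A parallel pair remains parallel when $j$ is restored. A series pair remains a series pair, because its complementary hyperplane contains $0$ and hence spans $j$.

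This proves the claim. If the algorithm reaches Step 5, no such pair exists, so (5) fails.

*Correctness of Steps 1–4.* Every cocircuit through $0$ lies in the component of $0$, and a violation of (5) needs at least three elements. This justifies Step 1. In the other steps $M$ is connected, so any two elements lie in a common cocircuit.

In Step 2, the only cocircuit containing both $0$ and $j$ is $\{0,j\}$, which cannot violate (5). The other cocircuits through $0$ are exactly those of the contraction.

In Step 3, if $\lambda<0$, any cocircuit through $0$ and $i$ violates (5). If $\lambda>0$, coordinate $j$ repeats the sign of coordinate $i$, so deleting it does not affect (5).

In Step 4, no cocircuit through $0$ contains both $i$ and $j$. Exchanging $i$ and $j$ is an automorphism of $M$. Hence $z\mapsto z-(z_i/w_i)w$ is a bijection from the cocircuit vectors through $0$ and $i$ to those through $0$ and $j$. It replaces the entry $z_i$ by the entry $-z_iw_j/w_i$ in coordinate $j$, and changes nothing else.

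If $w_iw_j<0$, this map preserves the sign, so contracting $j$ does not affect (5). If $w_iw_j>0$, it reverses the sign. In that case take a cocircuit vector through $0$ and $i$. It has a third nonzero entry, because Step 2 did not apply. Either this vector or its image violates (5).

*Running time.* Each round removes an element or stops. Components and pairs can be found by Gaussian elimination. Every subspace that occurs is obtained from the original row space by setting some coordinates to zero and projecting, so it has a description of polynomial size. A rational basis of $\mathcal V$ is also found by Gaussian elimination. ∎
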